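# ABDUCTION WITH PENALIZATION: A DIRECT PROOF OF $\Delta_2^P$-COMPLETENESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ianni, Leone, Perri and Scarcello showed that, in abduction with penalization from propositional logic programs with numbers written in binary, relevance and necessity of a hypothesis are $\Delta_2^P$-complete, whether or not negation is allowed. For the lower bound they rely on a completeness theorem for abduction from classical Horn theories.

We give a short proof from the definition of $\Delta_2^P$. It uses no earlier completeness result, not even the Cook–Levin theorem. Apart from facts describing an input, the reduction consists of one rule schema, one observation and one formula for the penalties. The same construction gives the known bounds for the other two decision problems on propositional programs: consistency is NP-complete, and optimality is co-NP-complete for positive programs and $\mathrm{D}^P$-complete in general.

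## 1 Introduction

Abduction, whose study goes back to Peirce [11], looks for assumptions that account for what has been observed. Suppose that a room is dark and that we know the rules

$$dark \leftarrow broken\_bulb \qquad\qquad dark \leftarrow blackout.$$

Either cause is an explanation. If blackouts are rare, we can give $blackout$ the higher penalty and prefer the cheaper explanation.

Kakas and Mancarella [7] formulated abduction for logic programs under the stable model semantics, and Ianni, Leone, Perri and Scarcello [5] added penalties. The main theorem of [5] (Theorems 5.5 and 5.6 there) concerns propositional programs. It says that deciding whether a hypothesis lies in some optimal explanation, or in all of them, is $\Delta_2^P$-complete, and that hardness already holds for positive programs. Negation therefore does not make these tasks harder.

The difficulty is in the lower bound, which [5] takes from Eiter and Gottlob [3]. The usual route to such a bound, and the shortest previously known to us, has three stages.

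1. An oracle computation is turned into the search for the lexicographically largest string that passes a polynomial-time test.
2. The test is turned into clauses by an order-preserving version of Cook's reduction [1]. Together with the first stage, this is Krentel's theorem on the largest satisfying assignment [8].
3. The clauses are turned into a Horn theory, with a hypothesis for each literal, and with rules and an observation for each clause and each variable. Penalties then select the largest assignment.

In this paper we keep the first stage, which takes a paragraph, and replace the other two by one construction that is simpler than Cook's reduction. The hypotheses are the input bits of a deterministic machine, the rules are its local transitions, and the only observation is acceptance. We never have to say that a tape cell holds exactly one symbol. Every input cell gets at least one, since otherwise acceptance has no derivation. In an optimal solution it gets at most one, since a second is too expensive. Determinism does the rest.

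The ingredients are classical. The treatment of oracle answers in the first stage is that of Krentel [8]; see also Papadimitriou [10]. Simulating a computation table by gates or Horn rules goes back to Ladner [9] and to Jones and Laaser [6]; see [2] for logic programs. Using one hypothesis per truth value, and exponential penalties for priorities, is standard in abduction (cf. [3]). Our contribution is the observation that these combine directly, with no satisfiability problem in between. Everything we use is proved below.

The main theorem is Theorem 5.3. Its proof depends only on the two lemmas of Section 4.

## 2 Preliminaries on Logic Programming

### 2.1 Syntax

As in the complexity analysis of [5], all programs are propositional (ground). A *program* is a finite set of *rules*

$$a \leftarrow b_1,\ldots,b_k,\neg c_1,\ldots,\neg c_l \qquad (k,l\ge 0),$$

where $a$, the $b_i$ and the $c_i$ are atoms, and $a$ is called the *head*. A rule with $k=l=0$ is a *fact*, and we identify it with its head. A program without $\neg$ is *positive*.

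### 2.2 Stable model semantics

The *least model* $lm(LP)$ of a positive program $LP$ is the set of atoms derivable by its rules. It can be computed in polynomial time.

For a program $LP$ and a set of atoms $M$, the *reduct* $LP^M$ is formed by deleting each rule that contains some $\neg c$ with $c\in M$, and erasing the negative literals from the other rules. The set $M$ is a *stable model* if $M=lm(LP^M)$ [4]. Thus stability can be tested in polynomial time, and the only stable model of a positive program is its least model.

## 3 The Model of Abduction with Penalization

We recall the framework of [5].

**Definition 3.1** A *problem of abduction with penalization* (PAP) is a tuple $\mathcal P=\langle H,LP,O,\gamma,cost\rangle$. Here $H$ is a finite set of atoms (*hypotheses*), $LP$ is a program, and $O$ is a finite set of literals (*observations*). The function $\gamma$ gives each hypothesis a positive *penalty*. The function $cost$ combines the penalties of a set $S\subseteq H$ into a number $cost_\gamma(S)\geq 0$.

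A set $S\subseteq H$ is an *admissible solution* if some stable model of $LP\cup S$ makes all of $O$ true. The admissible solutions of least cost are *optimal*, and they form the set $Opt(\mathcal P)$.

**Definition 3.2** A PAP is *consistent* if it has an admissible solution. A hypothesis is *relevant* if it belongs to some optimal solution, and *necessary* if it belongs to all of them.

Complexity statements require a finite representation of numbers. We take penalties and costs to be rationals written in binary, with $cost_\gamma(S)$ computable from $\mathcal P$ and $S$ within a fixed polynomial time bound. The upper bounds assume nothing else about $cost$. In particular, we do not need the assumption of [5] that the maximum cost is computable in polynomial time. The lower bounds use only the sum, $cost_\gamma(S)=\sum_{h\in S}\gamma(h)$, with integer penalties.

## 4 An Example: The Largest Accepted String

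Fix a polynomial-time predicate $V(x,y)$ on binary strings. Given $x$ and $m\ge 1$, we want the lexicographically largest $y\in\{0,1\}^m$ for which $V(x,y)$ holds. We encode this problem as a PAP.

The hypothesis $h_j^b$ will say that bit $j$ of $y$ is $b$. Put

$$H=\{h_j^b \mid 1\le j\le m,\ b\in\{0,1\}\},\qquad S_y=\{h_1^{y_1},\ldots,h_m^{y_m}\}.$$

**Lemma 4.1** *In time polynomial in $|x|+m$ one can construct a positive program $LP$, with no hypothesis as a head, and an atom $g$, such that:*

*(a) if $S\subseteq H$ and $g\in lm(LP\cup S)$, then $S\supseteq S_y$ for some $y\in\{0,1\}^m$;*

*(b) for every $y\in\{0,1\}^m$, we have $g\in lm(LP\cup S_y)$ iff $V(x,y)$.*

**Proof.** Decide $V$ in polynomial time by a deterministic Turing machine with one two-way infinite tape. It starts on the blank cell $0$, with $x$ immediately to the left and $y$ in cells $1,\ldots,m$. It finishes by returning to cell $0$, erasing it, and idling there in its accepting or its rejecting state. Let $T\ge |x|+m$ be a polynomial bound on the time this takes.

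Write a configuration as a row of symbols over a fixed finite alphabet $\Gamma$, attaching the state to the scanned cell. The next symbol of a cell is determined by the cell and its two neighbours through a function $f:\Gamma^3\to\Gamma$, which we define arbitrarily on triples that never occur. Then $V(x,y)$ holds iff, at time $T$, cell $0$ contains the symbol $acc$, the blank with the accepting state attached.

We use atoms $cell(t,j,s)$, read as "at time $t$, cell $j$ contains $s$". Set

$$h_j^b=cell(0,j,b),\qquad g=cell(T,0,acc).$$

For each $j\in\{-T,\ldots,T\}\setminus\{1,\ldots,m\}$, the program contains the fact $cell(0,j,s_j)$, where $s_j$ is the initial symbol of cell $j$. These symbols do not depend on $y$. The remaining rules are

$$cell(t,j,f(a,b,c))\leftarrow cell(t-1,j-1,a),\ cell(t-1,j,b),\ cell(t-1,j+1,c) \tag{1}$$

for $1\le t\le T$, $|j|\le T-t$ and $a,b,c\in\Gamma$. There are $O(T^2)$ rules in all.

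(a) By induction on $t$, any derivation of an atom at position $(t,j)$ uses an atom at every position $(0,i)$ with $|i-j|\le t$. So a derivation of $g$ uses an atom at each of $(0,1),\ldots,(0,m)$. These atoms can only come from $S$.

(b) We claim that, at each position $(t,j)$ with $0\le t\le T$ and $|j|\le T-t$, the program $LP\cup S_y$ derives exactly one symbol, namely the one in the computation on $(x,y)$. For $t=0$ this holds by construction. If it holds for $t-1$, then exactly one instance of (1) applies at $(t,j)$, and it gives the correct symbol. Now take $(t,j)=(T,0)$. ∎

Let $\mathcal P(V,x,m)$ be the PAP with hypotheses $H$, this program, the single observation $g$, the sum as cost function, and the penalties

$$\gamma(h_j^b)=j\,2^m+(1-b)\,2^{m-j}. \tag{2}$$

These integers have $O(m)$ bits, so the whole PAP is constructed in polynomial time. The factor $j$ only serves to make the penalties distinct, so that it does not matter whether they are summed as a set, as in Definition 3.3 of [5], or as a multiset.

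**Lemma 4.2** *Suppose that some $y\in\{0,1\}^m$ satisfies $V(x,y)$, and let $y^*$ be the lexicographically largest such string. Then $S_{y^*}$ is the unique optimal solution of $\mathcal P(V,x,m)$.*

**Proof.** Let $K=2^m(1+\cdots+m)$, and read $y$ as the binary number $\sum_j y_j2^{m-j}$. By (2),

$$cost_\gamma(S_y)=K+(2^m-1-y),$$

which lies in $[K,K+2^m)$ and strictly decreases as $y$ grows. By Lemma 4.1(b), $S_{y^*}$ is therefore admissible and strictly cheaper than every other admissible $S_y$. By Lemma 4.1(a), any remaining admissible solution properly contains some $S_y$. Since every penalty is at least $2^m$, such a solution costs at least $K+2^m$. ∎

## 5 Computational Complexity

### 5.1 Preliminaries on Complexity Theory

A language is in NP if its members are exactly the strings that have a *witness* of polynomial length, checkable in polynomial time. By ignoring trailing bits, we may give the witnesses for all strings up to a given length one common polynomial length.

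The class $\mathrm D^P$ consists of the differences $B\setminus A$ with $A,B\in\mathrm{NP}$. The class $\Delta_2^P=\mathrm P^{\mathrm{NP}}$ consists of the languages decided in deterministic polynomial time with an oracle in NP. Hardness always refers to polynomial-time many-one reductions.

### 5.2 Complexity Results

We take the decision problems in the same order as [5]. The first two theorems are not needed for the third.

**Theorem 5.1** (Consistency) *Deciding whether a propositional PAP is consistent is* NP-*complete. Hardness holds for positive programs, with negative observations allowed.*

**Proof.** (Membership). Guess $S\subseteq H$ and a set of atoms $M$. Check that $M$ is a stable model of $LP\cup S$ and makes $O$ true.

(Hardness). Let $V$ check witnesses for a language $A\in\mathrm{NP}$, and let $m$ be the witness length for $x$. To $\mathcal P(V,x,m)$ add the rules $clash\leftarrow h_j^0,h_j^1$ for $1\le j\le m$, and the observation $\neg clash$. By Lemma 4.1, the admissible solutions are exactly the sets $S_y$ with $V(x,y)$. One exists iff $x\in A$. ∎

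Theorem 5.2 of [5] places optimality in co-NP for all programs. That cannot hold unless NP = co-NP, and the journal version [12] gives the corrected classification, which we prove next.

**Theorem 5.2** (Optimality) *Deciding whether a given set is an optimal solution of a propositional PAP is* co-NP-*complete for positive programs, and $\mathrm D^P$-complete for general programs.*

**Proof.** (Membership). A set is optimal iff it is admissible and no admissible set is cheaper. The second condition is in co-NP. The first is in NP, and in P for positive programs.

(Hardness). Let $A\in\mathrm{NP}$, with witnesses of length $m-1$ for the input $x$. Let $V(x,y)$ hold iff $y=0^m$, or $y=1w$ for a witness $w$ of $x\in A$. By Lemma 4.2, $S_{0^m}$ is optimal for $\mathcal P(V,x,m)$ iff $x\notin A$. This settles the positive case.

For the general case, take also $B\in\mathrm{NP}$. Apply Lemma 4.1 to the witness check of $B$ on $x$, using fresh atoms, to obtain $\widehat{LP}$, $\hat g$ and atoms $\hat h_j^b$. Enlarge $\mathcal P(V,x,m)$ by the observation $\hat g$, the program $\widehat{LP}$, and the rules

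$$\hat h_j^0\leftarrow\neg\hat h_j^1,\qquad \hat h_j^1\leftarrow\neg\hat h_j^0$$

for each pair. The set $H$ is unchanged. The atoms $\hat h_j^b$ head no other rules, so a stable model contains exactly one of each pair. Taking reducts shows that the stable models for $S\subseteq H$ are exactly the sets $lm(LP\cup S)\cup lm(\widehat{LP}\cup\hat S_w)$, where $w$ ranges over the strings of the witness length for $B$.

By Lemma 4.1(b), the admissible solutions stay the same if $x\in B$, and there are none otherwise. Hence $S_{0^m}$ is optimal iff $x\in B\setminus A$. ∎

We now come to the main theorem.

**Theorem 5.3** (Relevance and Necessity) *Deciding whether a hypothesis is relevant for a propositional PAP is $\Delta_2^P$-complete, and so is deciding whether it is necessary. Hardness holds even if the program is positive, the only observation is an atom, the cost is the sum of positive integer penalties written in binary, and there is exactly one optimal solution.*

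**Proof.** (Membership). We use binary search, as in [5]. The time bound on $cost_\gamma$ gives a number $p$, polynomial in the size of $\mathcal P$, such that all costs have numerator and denominator below $2^p$. Distinct costs differ by more than $4^{-p}$. Hence the integers $k(S)=\lfloor 4^p\,cost_\gamma(S)\rfloor<8^p$ order the sets $S$ exactly as their costs do.

The question "is there an admissible $S$ with $k(S)\le c$?" is in NP, since we can guess $S$ and a stable model. It stays in NP if we also require $h\in S$, or $h\notin S$.

First ask it with $c=8^p$. If the answer is no, then $h$ is not relevant and is vacuously necessary. Otherwise, find the least $c$ with answer yes, using $O(p)$ queries. For this $c$, the hypothesis $h$ is relevant iff the answer with the requirement $h\in S$ is yes. It is necessary iff the answer with the requirement $h\notin S$ is no.

(Hardness). Let a language $L$ be decided by a deterministic polynomial-time machine $N$ with an oracle $A\in\mathrm{NP}$, and let $x$ be an input. By adding a clock and dummy queries, we may assume that, whatever answers it receives, $N$ asks exactly $q$ queries and outputs a bit in polynomial time. We may also assume that all witnesses for these queries have $r$ bits. Here $q$ and $r$ are polynomials in $|x|$.

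Let $m=q+qr+1$, and split a string $y\in\{0,1\}^m$ as

$$y=a_1\cdots a_q\;w_1\cdots w_q\;z,$$

where the $a_i$ and $z$ are bits and each $w_i$ has $r$ bits. To test $V(x,y)$, run $N$ on $x$, answering its $i$-th query with $a_i$, where $1$ means yes. Accept iff

* $w_i$ is a witness for the $i$-th query whenever $a_i=1$, and
* the output of this run is $z$.

The test takes polynomial time and uses no oracle.

Let $a^*$ be the sequence of answers in the true run of $N$ with oracle $A$. Appending suitable $w_i$ and the true output gives an accepted string. Consider any accepted string whose answer sequence $a$ differs from $a^*$, and let $i$ be the first place where they differ. The two runs ask the same $i$-th query. If $a_i$ were $1$, this query would have a witness, and $a_i^*$ would be $1$ too. So $a_i=0$ and $a_i^*=1$, and the string is not the largest accepted one.

The largest accepted string $y^*$ therefore begins with $a^*$, and its last bit is the true output of $N$. By Lemma 4.2, $Opt(\mathcal P(V,x,m))=\{S_{y^*}\}$. Consequently,

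$$x\in L\iff h_m^1\in S_{y^*}\iff h_m^1\text{ is relevant}\iff h_m^1\text{ is necessary}.$$

The map $x\mapsto(\mathcal P(V,x,m),\,h_m^1)$ thus reduces $L$ to both problems, and its instances satisfy all the stated restrictions. ∎

**Remark 5.4** Proposition 5.4 of [5] quotes the lower bound for the sum with all penalties equal to $1$. In that case the costs lie in $\{0,\ldots,|H|\}$, and binary search needs only $O(\log|H|)$ queries. Unit penalties therefore cannot give $\Delta_2^P$-hardness unless $\Delta_2^P=\Delta_2^P[O(\log n)]$. The main theorem is unaffected, as the proof above shows with the penalties (2).

## 6 Conclusion

We have proved from the definitions that relevance and necessity for propositional PAPs, with numbers in binary, are $\Delta_2^P$-complete for both positive and general programs. The proof also shows why negation makes no difference to these two tasks. Negation lets a program guess and check. In abduction the hypotheses already guess, the positive rules (1) perform any polynomial-time check, and the penalties (2) discard both contradictory guesses and wrong oracle answers.

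## References

[1] S. A. Cook. The Complexity of Theorem-Proving Procedures. In *Proc. STOC*, pp. 151–158, 1971.

[2] E. Dantsin, T. Eiter, G. Gottlob, and A. Voronkov. Complexity and Expressive Power of Logic Programming. *ACM Computing Surveys*, 33(3):374–425, 2001.

[3] T. Eiter and G. Gottlob. The Complexity of Logic-Based Abduction. *Journal of the ACM*, 42(1):3–42, 1995.

[4] M. Gelfond and V. Lifschitz. The Stable Model Semantics for Logic Programming. In *Proc. ICLP/SLP*, pp. 1070–1080. MIT Press, 1988.

[5] G. Ianni, N. Leone, S. Perri, and F. Scarcello. Abduction with Penalization in Logic Programming. arXiv:cs/0111010, 2001.

[6] N. D. Jones and W. T. Laaser. Complete Problems for Deterministic Polynomial Time. *Theoretical Computer Science*, 3(1):105–117, 1976.

[7] A. Kakas and P. Mancarella. Generalized Stable Models: a Semantics for Abduction. In *Proc. ECAI*, pp. 385–391, 1990.

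[8] M. W. Krentel. The Complexity of Optimization Problems. *Journal of Computer and System Sciences*, 36(3):490–509, 1988.

[9] R. E. Ladner. The Circuit Value Problem is Log Space Complete for P. *SIGACT News*, 7(1):18–20, 1975.

[10] C. H. Papadimitriou. On the Complexity of Unique Solutions. *Journal of the ACM*, 31(2):392–400, 1984.

[11] C. S. Peirce. Abduction and Induction. In J. Buchler, editor, *Philosophical Writings of Peirce*, chapter 11. Dover, 1955.

[12] S. Perri, F. Scarcello, and N. Leone. Abductive Logic Programs with Penalization: Semantics, Complexity and Implementation. *Theory and Practice of Logic Programming*, 5(1–2):123–159, 2005. arXiv:cs/0310047.
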